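# On the Tractability Frontier of Strong Periodic D-Detectability over Pseudovarieties of Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete event system is strongly periodically D-detectable if, along every trajectory, the observer can tell apart all specified pairs of states at bounded intervals. Balun and Masopust proved that verifying this property is PSPACE-complete, and they found one structural class on which it is tractable. We determine, for every pseudovariety **V** of finite semigroups, whether it is tractable for the systems whose transition semigroup lies in **V**. The alphabet is part of the input. The problem is NL-complete if **V** satisfies an identity from an explicit list, and it is coNP-hard otherwise. For deterministic systems with a set of initial states and no unobservable events we obtain a trichotomy: the problem is in NL, coNP-complete, or PSPACE-complete, and identities decide which. If **V** is generated by monoids, the problem for arbitrary systems is either NL-complete or PSPACE-complete. For instance, it is tractable for commuting permutations of exponent two and PSPACE-complete for commuting permutations of exponent three.

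## 1 Introduction

Detectability, due to Shu, Lin and Ying [12], asks whether observations reveal the state of a discrete event system (DES). Shu and Lin [11] weakened it to D-detectability, where only specified pairs of states have to be separated. The weak variants of these properties are PSPACE-complete (Zhang [13]). Strong detectability and strong periodic detectability are NL-complete (Masopust [9]), and so is strong D-detectability (Balun and Masopust [2]).

Strong *periodic* D-detectability is the exception among the strong variants. Balun and Masopust [2] showed that it is PSPACE-complete, and Zhang [14] extended the upper bound to systems with deadlocks and unobservable cycles. Balun and Masopust also looked for restrictions that make verification feasible. They proved NL-completeness for *rpoDESs*, in which all cycles are self-loops and no event can both keep and change a given state. This raises the question of what makes that class easy, and which other classes are easy.

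We answer the question for all classes defined by a pseudovariety **V** of finite semigroups. Informally, these are the classes of dynamics that are closed under running systems side by side, passing to subsystems, merging states, and treating a string of events as one event. Theorem 4 shows that, unless P = NP, such a class is tractable exactly if one of the following holds throughout the class.

1. If an observation keeps the observer in its strongly connected component, repeating it undoes its effect.
2. If an observation keeps the observer in its strongly connected component, repeating it has no further effect.
3. For a fixed $k$, the estimate after a sufficiently long observation depends only on its first $k$ and last $k$ events.

In these cases the problem is NL-complete, with nondeterminism and unobservable events allowed. The rpoDESs satisfy both of the first two conditions. In all other cases the problem is hard already for deterministic systems without unobservable events. For such systems it is coNP-complete if the components forget their past within a bounded number of steps, and PSPACE-complete if they do not. Table 1 lists some instances.

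| Pseudovariety | Deterministic, all events observable | All DESs |
|---|---|---|
| $\mathcal R$-trivial semigroups (covers rpoDESs [2]) | in NL | NL-c |
| idempotent semigroups | in NL | NL-c |
| groups of exponent two | in NL | NL-c |
| $k$-definite semigroups, $k$ fixed | in NL | NL-c |
| generated by the Brandt semigroup $B_2$ | coNP-c | coNP-hard |
| abelian groups of exponent three | PSPACE-c | PSPACE-c |
| generated by $\mathbb Z_2$ and the right-zero semigroups | PSPACE-c | PSPACE-c |
| definite semigroups | PSPACE-c | PSPACE-c |

*Table 1. Instances of Theorem 4; "-c" stands for "complete".*

Classification by pseudovarieties is an established method. Beaudry, McKenzie and Thérien [3] applied it to membership in aperiodic transformation monoids. Fleischer and Kufleitner [6] and Fleischer [5] applied it to intersection problems, and Fleischer, Stober, Thumm and Weiß [7] to inverse semigroups. We borrow two ideas from this line of work: Kozen's distribution of a computation over many automata [8], and the use of Brandt semigroups to enforce an order on events [3, 6].

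Those works ask whether a target can be reached. Here a disjunctive condition has to hold at every step of a cycle, and nothing is required before the cycle is entered. The frontier is therefore different. For example, the intersection problem is NP-complete for every nontrivial pseudovariety of groups [6], whereas our problem is in NL for $\mathbb Z_2$ and PSPACE-complete for $\mathbb Z_3$.

The main difficulty is that **V** need not be generated by one semigroup. Hardness may be witnessed only by an infinite sequence of members of **V**, with no bound on their sizes. Lemmas 8–10 turn any such witnesses into explicit automata of polynomial size.

## 2 Preliminaries and Definitions

A *DES* is a tuple $G=(Q,\Sigma,\delta,I)$ with a finite state set $Q$, a transition function $\delta\colon Q\times\Sigma\to 2^Q$, and a set $I$ of initial states. The projection $P$ erases the events outside the set $\Sigma_o\subseteq\Sigma$ of observable events. As in [2, 11], every state has an outgoing transition, and every cycle contains an observable event.

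For $X\subseteq Q$ and $w\in\Sigma_o^*$, let $R(X,w)$ be the set of states reachable from $X$ by strings with projection $w$. The *estimate* after $w$ is $R(I,w)$. We call $G$ *plain* if all events are observable and $|\delta(q,a)|\le 1$ for all $q$ and $a$. A plain DES may have many initial states.

A *specification* is a set $T_{spec}\subseteq Q\times Q$. A set $X\subseteq Q$ is *ambiguous* if $X\times X$ meets $T_{spec}$. The DES is *strongly periodically D-detectable* if there is a number $n$ such that every prefix $t$ of every infinite trajectory extends to a prefix $tt'$ of that trajectory with $|P(t')|<n$ and $R(I,P(tt'))$ unambiguous.

**Lemma 1** (Shu and Lin [11]). *A DES fails to be strongly periodically D-detectable if and only if its observer has a reachable cycle of ambiguous estimates.*

Equivalently, there is an infinite string over $\Sigma_o$ such that all but finitely many of its prefixes have ambiguous estimates. We call such a string a *violation*.

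### 2.1 A Brief Review of Semigroups

A *pseudovariety* is a class of finite semigroups closed under finite direct products, subsemigroups and homomorphic images; see Almeida [1]. It *satisfies* an identity if all its members do. It is *aperiodic* if it contains no nontrivial group. The idempotent power of an element $s$ is written $s^\omega$. Applied to a string, $\omega$ is a positive integer that makes all transformations under discussion idempotent.

The Brandt semigroup $B_2$ consists of the five partial maps on a two-element set that are defined on at most one point. We use two known facts.

- **(F1)** If $B_2\notin\mathbf V$, then **V** is contained in the pseudovariety **DS**. Hence, in every member of **V**, $(exe)^\omega=e$ whenever $x$ is a factor of the idempotent $e$. See [1, Section 8.1]; the version for monoids is stated in [6, Proposition 2].
- **(F2)** The powers of a binary relation on $n$ points are periodic from the exponent $(n-1)^2+1$ on [10].

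An *automaton* is a total deterministic finite transition structure, with the action written $p\cdot w$. Its *transition semigroup* consists of the maps induced by nonempty strings. If this semigroup lies in **V**, we speak of a **V**-*automaton*. Every $S\in\mathbf V$ is such a semigroup: let $S$ act by right multiplication on $S$ with an identity adjoined.

The **V**-automata are closed under direct products, disjoint unions, subautomata and quotients. They are also closed under *reinterpretation*, in which each event of a new alphabet acts as a nonempty string over the old one. In particular, if finitely many languages are accepted by **V**-automata, then the minimal automaton of their intersection is a **V**-automaton.

A *component* is a strongly connected component. It is *cyclic* if it contains a cycle, possibly a self-loop, and *closed* if no transition leaves it. A string *merges* two states if it maps them to the same state.

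## 3 Definitions of the Restricted Problems

For $w\in\Sigma_o^+$, let $\rho_w=\{(p,q)\mid q\in R(\{p\},w)\}$. Under composition these relations form the *transition semigroup* $S(G)$. It is isomorphic to the transition semigroup of the *subset automaton*, which has the states $2^Q$ and the action $X\cdot a=R(X,a)$. The estimate after a nonempty string $w$ is $I\cdot w$.

Fix a pseudovariety **V**. The problem $\mathrm{SPD}(\mathbf V)$ asks, given a DES $G$ with $S(G)\in\mathbf V$ and a specification, whether $G$ is strongly periodically D-detectable. The problem $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is its restriction to plain DESs. The condition $S(G)\in\mathbf V$ is a promise. The alphabet is part of the input, and all reductions work in logarithmic space.

The classification uses the following identities. Here $k\ge1$, and $u=u_1\cdots u_k$ and $v=v_1\cdots v_k$ are products of distinct variables.

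$$
\begin{aligned}
&(\mathrm E1) & (xy)^\omega x^2&=(xy)^\omega,\\
&(\mathrm E2) & (xy)^\omega x^2&=(xy)^\omega x,\\
&(\mathrm E3_k) & u\,x y^\omega z\,v&=u\,t^\omega v,\\
&(\mathrm E4_k) & (xvyv)^\omega xv&=(xvyv)^\omega .
\end{aligned}
$$

**Definition 2.** The *forgetting time* of an automaton is the least $k$ such that $p\cdot v=q\cdot v$ whenever $|v|\ge k$ and $p,q,p\cdot v,q\cdot v$ lie in one component. The *settling time* is the least $k$ such that only one cyclic component is reachable from $s\cdot u$, for every state $s$ and every string $u$ with $|u|\ge k$. Either may be infinite.

The settling time is finite exactly if all cyclic components are closed. In that case, every string at least as long as the number of states leads every state into a closed component.

**Lemma 3.** *The transition semigroup of an automaton satisfies*

*(a) (E1), respectively (E2), if and only if $p\cdot xx=p$, respectively $p\cdot xx=p\cdot x$, whenever $p$ and $p\cdot x$ lie in one component;*

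*(b) $(\mathrm E4_k)$ if and only if the forgetting time is at most $k$;*

*(c) $(\mathrm E3_k)$ if and only if the forgetting time and the settling time are both at most $k$.*

*Proof.* (a) Let $x$ be nonempty. If $p$ and $p\cdot x$ lie in one component, then $p\cdot xy=p$ for some nonempty $y$, and we apply the identity at $p$. Conversely, every state $p=s\cdot(xy)^\omega$ lies on a cycle through $p\cdot x$.

(b) Let $p,q,p\cdot v,q\cdot v$ lie in one component, with $|v|\ge k$. Choose nonempty $x,y$ with $p\cdot vx=q$ and $q\cdot vy=p$. Then $xvyv$ fixes $p\cdot v$, and the identity gives $q\cdot v=p\cdot v$.

Conversely, $r=s\cdot(xvyv)^\omega$ lies on a cycle labeled $(xvyv)^\omega$. Both $r$ and $r\cdot xv$ are on this cycle and are reached by $v$ from states on it. Hence they are equal.

(c) Assume the identity. Let $|u|\ge k$, and let $r=s\cdot ux$ and $r'=s\cdot ux'$ lie on cycles labeled $y$ and $y'$, with $x,x'$ nonempty. For $v=y^k$ we get
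$$r=s\cdot uxy^\omega yv=s\cdot ux'y'^\omega y'v=r'\cdot v .$$
By symmetry, $r$ and $r'$ lie in one component. Thus the settling time is at most $k$.

Next, let $p,q$ lie in one cyclic component, and choose nonempty $y,z$ with $p\cdot y=p$ and $p\cdot z=q$. The identity with $u=y^k$ and $x=t=y$ gives $q\cdot v=p\cdot v$ for $|v|\ge k$.

Conversely, let both times be at most $k$. The only cyclic component reachable from $s\cdot u$ is closed. It contains $s\cdot uxy^\omega z$ and $s\cdot ut^\omega$, and so $v$ merges these states. ∎

## 4 Results

**Theorem 4.** *Let **V** be a pseudovariety of finite semigroups.*

*(i) If **V** satisfies (E1), or (E2), or $(\mathrm E3_k)$ for some $k$, then $\mathrm{SPD}(\mathbf V)$ is NL-complete. In particular, $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is in NL.*

*(ii) If (i) does not apply and **V** satisfies $(\mathrm E4_k)$ for some $k$, then $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is coNP-complete. In particular, $\mathrm{SPD}(\mathbf V)$ is coNP-hard.*

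*(iii) In all remaining cases, $\mathrm{SPD}_{\rm pl}(\mathbf V)$ and $\mathrm{SPD}(\mathbf V)$ are PSPACE-complete.*

We prove the upper bounds first. We then construct three kinds of automata inside **V** and use them for the lower bounds.

### 4.1 Verification in NL and in coNP

**Proposition 5.** *In case (i), $\mathrm{SPD}(\mathbf V)$ is NL-complete.*

*Proof.* Since NL is closed under complement, it suffices to decide whether a violation exists. Let $n=|Q|$ and $N=n^2$.

Suppose that **V** satisfies (E1) or (E2). Setting $y=x$ and using (F2) gives $\rho_a^{j+2}=\rho_a^j$ for all $a\in\Sigma_o$ and $j\ge N$. We claim that a violation exists if and only if, for some string $w$ and event $a$, both $I\cdot wa^N$ and $I\cdot wa^{N+1}$ are ambiguous.

If they are, then $waaa\cdots$ is a violation. Conversely, let $X=I\cdot w$ and $X\cdot a$ be consecutive states on an ambiguous cycle. By Lemma 3(a), every $X\cdot a^j$ equals $X$ or $X\cdot a$, and hence is ambiguous.

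The algorithm guesses $w$ event by event while following four paths of $G$ from $I$, with unobservable moves guessed as well. It continues two of the paths by $a^N$ and the other two by $a^{N+1}$. It accepts if the two resulting pairs of states belong to $T_{spec}$. This needs logarithmic space.

Suppose now that **V** satisfies $(\mathrm E3_k)$, and fix $a\in\Sigma_o$. Substitute $\rho_a$ for all variables, and then do the same with $z=\rho_a^2$. Together with (F2), the two equations give $\rho_a^{j}=\rho_a^N$ for all $j\ge N$. Let $|u|=|v|=k$ and $|w|\ge 2^n$. By Lemma 3(c), the sets $I\cdot uw$ and $I\cdot ua^N=I\cdot ua^{N+2^n}$ lie in the same closed component of the subset automaton, and
$$I\cdot uwv=I\cdot ua^Nv .$$

For $u\in\Sigma_o^k$, consider the graph whose nodes are the strings $v\in\Sigma_o^k$ with $I\cdot ua^Nv$ ambiguous. Its edges lead from $bv'$ to $v'c$, for events $b$ and $c$. A violation exists if and only if this graph has a cycle for some $u$. The graph has polynomial size, and a node is certified by guessing two paths of $G$. So this test is in NL.

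For hardness, take a directed acyclic graph with nodes $s$ and $t$. Make its edges unobservable, and add a self-loop under one observable event $a$ to every node. Put $I=\{s\}$ and $T_{spec}=\{(s,t)\}$. Then $\rho_a$ is the reachability relation, so $S(G)$ is trivial and lies in **V**. A violation exists if and only if $t$ is reachable from $s$. ∎

**Proposition 6.** *If **V** satisfies $(\mathrm E4_k)$, then $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is in coNP.*

*Proof.* Let $G$ be plain with $n$ states. Complete it with a sink, which does not change its semigroup. The tuple $(i\cdot w)_{i\in I}$ determines the estimate after $w$. If a violation exists, then some path of tuples from the initial one ends in a cycle of ambiguous tuples and repeats no tuple until the cycle closes.

On any path, at most $n^2$ steps move some coordinate to another component. Consider a segment without such steps. By Lemma 3(b), every tuple from its $k$th step on is determined by the last $k$ events. A path without repetition therefore has at most
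$$(n^2+1)\,(k+|\Sigma|^k) \tag{1}$$
tuples. It can be guessed and checked in polynomial time. ∎

### 4.2 Controllers, Registers, and Latches

Let $C$ be a component. A nonempty string is *internal* if it maps some state of $C$ into $C$.

**Lemma 7.** *Let $C$ be a cyclic component of a **V**-automaton.*

*(a) If $B_2\notin\mathbf V$, then every internal string maps $C$ into $C$. Hence $C$, with its internal events, is a strongly connected **V**-automaton.*

*(b) If **V** is aperiodic, then for all $p,q\in C$ there is a nonempty string $c$ with $p\cdot c=q$ and $(C\cdot c)\cap C=\{q\}$. In particular, in a strongly connected **V**-automaton every constant map is induced by a nonempty string.*

*Proof.* (a) Let $x$ be internal and $q\in C$. Some cycle at $q$ has a label $u$ that contains $x$ as a factor. With $e=u^\omega$, fact (F1) gives $q\cdot(exe)^\omega=q$. Thus $q$ is reachable from $q\cdot ex=q\cdot x$.

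(b) Choose an internal string $w$ for which $Y=(C\cdot w)\cap C$ is as small as possible. For $r,r'\in Y$, pick $u$ with $r\cdot uw=r'$. A path that leaves $C$ never returns, so
$$(Y\cdot uw)\cap C=(C\cdot wuw)\cap C .$$
This is a nonempty subset of $Y$, and by minimality it equals $Y$. Thus $uw$ permutes $Y$, and aperiodicity forces $r=r'$. Hence $Y=\{r\}$.

Take $c=gwh$, where $g$ leads $p$ to a state of $C$ that $w$ maps to $r$, and $h$ leads $r$ to $q$. ∎

The first construction forces events to follow a given graph. Let $H=(U,E)$ be a directed multigraph with no self-loops and at least two nodes. A *controller* for $H$ is an automaton over the alphabet $E$ in which some states are labeled by a node, subject to two conditions.

- Every node labels some state.
- Let $\kappa$ be labeled by $u$. If the edge $a$ leaves $u$, then $\kappa\cdot a$ is labeled by the target of $a$. Otherwise $\kappa\cdot a$ is unlabeled.

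**Lemma 8.** *If **V** satisfies neither (E1) nor (E2), then a **V**-automaton that is a controller for $H$ can be computed from $H$ in logarithmic space.*

*Proof.* *Case 1: $\mathbb Z_q\in\mathbf V$ for some $q\ge3$.* We use a Sidon set in the manner of Erdős and Turán [4]. Number the nodes. Let $c(u)\in\{0,1\}^d$, with $d=O(\log|U|)$, consist of fixed-width binary expansions of $u$ and $u^2$. The state set is $\mathbb Z_q^d$. An edge from $u$ to $v$ adds $c(v)-c(u)$, and the state $c(u)$ is labeled by $u$.

Suppose that this edge leads from $c(u')$ to $c(v')$. Then $c(u')+c(v)=c(u)+c(v')$ modulo $q$. All entries of these sums are 0, 1 or 2, so the equation holds over the integers. Hence $u'+v=u+v'$ and $u'^2+v^2=u^2+v'^2$. It follows that $\{u',v\}=\{u,v'\}$. Since $u\ne v$, we get $u'=u$ and $v'=v$.

*Case 2: $B_2\in\mathbf V$.* The states are the nodes, each labeled by itself, and an unlabeled sink. An edge maps its source to its target and every other state to the sink.

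To see that this is a **V**-automaton, let $\chi_r\colon U\to\{0,1\}$ be the indicator function of the node $r$. Take the automaton on $\{0,1,\text{sink}\}$ in which an edge from $u$ to $v$ maps $\chi_r(u)$ to $\chi_r(v)$ and everything else to the sink. Its semigroup embeds in $B_2$. In the product over all $r$, keep the tuples $(\chi_r(u))_r$ for $u\in U$ and the tuples containing a sink, and merge the latter. The result is our controller.

In the two remaining cases, assume that neither Case 1 nor Case 2 applies.

*Case 3: $\mathbb Z_2\in\mathbf V$.* Since (E1) fails, Lemmas 3(a) and 7(a) give a strongly connected **V**-automaton $C$, a state $p$ and a string $x$ with $p\cdot xx\ne p$. The string $x$ does not permute $C$, because its order would be at least three.

Let $e$ be an idempotent transformation of $C$ with an image of minimum size. Then $C\cdot e\ne C$, so by strong connectivity $C\cdot eu\ne C\cdot e$ for some $u$. Put $f=(eu)^\omega$. By minimality, $C\cdot f=C\cdot eu$ and $ue$ permutes $C\cdot e$. Therefore $f\ne e$, $ef=f$, and $fe=e(ue)^\omega=e$. So **V** contains the two-element right-zero semigroup. By taking products, every automaton whose events are all constant maps is a **V**-automaton.

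Let $c(u)\in\mathbb Z_2^d$ be the binary expansion of the node $u$. The controller has the states $U\times\mathbb Z_2^d$. An edge from $u$ to $v$ maps $(r,g)$ to $(v,\,g+c(u)+c(v))$. Label $(v,c(v))$ by $v$. The edge takes $(u',c(u'))$ to a labeled state exactly if $u'=u$.

*Case 4: **V** is aperiodic.* Since (E2) fails, some strongly connected **V**-automaton has a state $p$ and a string $x$ with $p\cdot xx\ne p\cdot x$. The sequence $p,\ p\cdot x,\ p\cdot x^2,\dots$ reaches a fixed point, and needs at least two steps to do so. Name its last three distinct states $0,1,2$. Then $x$ acts as $0\mapsto1\mapsto2\mapsto2$. All constant maps are available by Lemma 7(b).

Take one copy of $\{0,1,2\}$ for each node $v$. In this copy, edges entering $v$ act as the constant 0, edges leaving $v$ act as $x$, and all other edges act as the constant 2. In the product, the tuples with exactly one 0 and at most one 1 form a subautomaton with $|U|^2$ states. Label such a tuple by $v$ if it has the 0 at $v$ and contains a 1. An edge from $u$ to $v$ puts the 0 at $v$, and it produces a 1 exactly if the 0 was at $u$. ∎

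The second construction carries a rewritable bit through $k$ steps. A *register of length $k\ge1$* is an automaton over the events $z_1,\dots,z_k$ and $w_{de}$, for $d,e\in\{0,1\}$, with two states $p_0\ne p_1$ such that
$$p_d\cdot w_{de}\,z_1\cdots z_k=p_e\qquad\text{for all } d,e. \tag{2}$$

**Lemma 9.** *If **V** satisfies none of the identities $(\mathrm E4_k)$, then for every $k\ge1$ a **V**-automaton that is a register of length $k$ can be computed in space $O(\log k)$.*

*Proof.* By Lemma 3(b), the forgetting times of **V**-automata have no finite bound.

*Case 1: $\mathbb Z_q\in\mathbf V$ for some $q\ge2$.* Take the states $\mathbb Z_q$ and $p_d=d$. Let every $z_i$ act as the identity, and let $w_{de}$ add $e-d$.

*Case 2: **V** is aperiodic and $B_2\in\mathbf V$.* Fix $k$. Some **V**-automaton has a component $C$, states $q_0,q_1\in C$ and events $a_1,\dots,a_k$ such that the two states $r_d=q_d\cdot a_1\cdots a_k$ are distinct and lie in $C$. Let $z_i$ act as $a_i$. Let $w_{de}$ act as a string from Lemma 7(b) that leads $r_d$ to $q_e$.

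Consider the graph on $0,\dots,k$ with an edge $z_i$ from $i-1$ to $i$ and four edges $w_{de}$ from $k$ to $0$. The controller for it from Case 2 of Lemma 8 needs only $B_2\in\mathbf V$. Form the product with this controller, and keep the part reachable from $(q_0,0)$ and $(q_1,0)$. Merge into one sink all states whose first coordinate is outside $C$ or whose second coordinate is the sink.

The other states are $[d,i]=(q_d\cdot a_1\cdots a_i,\ i)$, and the transitions are as follows.

- The event $z_i$ maps $[d,i-1]$ to $[d,i]$.
- The event $w_{de}$ maps $[d,k]$ to $[e,0]$. It maps $[1-d,k]$ either to $[e,0]$ or to the sink.
- All other transitions lead to the sink.

This is a register with $p_d=[d,k]$. It is determined by $k$ and by four binary choices. One of the sixteen patterns of choices occurs for infinitely many $k$. That pattern then gives a **V**-automaton for every length $k'$: take $k\ge k'$, let $z_{k'}$ act as $z_{k'}\cdots z_k$, and drop the skipped events and states. The algorithm outputs this fixed pattern.

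In the two remaining cases, **V** is aperiodic and $B_2\notin\mathbf V$. By Lemma 7, the forgetting times of the strongly connected **V**-automata have no finite bound, and these automata have all constant maps.

*Case 3: one of them has infinite forgetting time.* A long enough path of pairs of distinct states repeats a pair. So some nonempty string $x$ fixes two states $p_0\ne p_1$. On $\{p_0,p_1\}$, let every $z_i$ act as $x$, and let $w_{de}$ act as the constant $p_e$.

*Case 4: all of them have finite forgetting time.* For every $j\ge0$, one of them has states $p,q$ and events $a_1,\dots,a_j$ such that

$$a_1\cdots a_j \text{ does not merge } p \text{ and } q, \text{ but every longer string does.} \tag{3}$$

Indeed, take one with forgetting time $f>j$, and a pair that is not merged by some string of length $f-1$. Advance the pair by the first $f-1-j$ events of that string.

Let $\Gamma=\{z_0,\dots,z_k,\#\}$. For $0\le i\le k$, use (3) with $j=k-i$ and run two copies of the automaton in parallel, interpreted as follows.

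- The events $z_{i+1},\dots,z_k$ act as $a_1,\dots,a_j$ in both copies.
- The event $z_i$ acts as the constant $p$ in the first copy and as the constant $q$ in the second.
- All other events act as the constant $p$ in both copies.

Start in $(p,p)$, and let $L_i$ be the set of strings after which the coordinates differ. Every string ending in $z_i\cdots z_k$ lies in $L_i$. By (3), every string in $L_i$ has $z_i$ among its last $k-i+1$ events. Downward induction on $i$ gives
$$L_0\cap\dots\cap L_k=\Gamma^*z_0z_1\cdots z_k .$$

So the minimal automaton of this language is a **V**-automaton, however large the automata in (3) are. Its states are $0,\dots,k+1$. The event $z_0$ maps every state to 1, the event $z_i$ maps $i$ to $i+1$, and all other transitions lead to 0. Put $p_0=0$ and $p_1=k+1$. Let $w_{d1}$ act as $z_0$, and let $w_{d0}$ act as $\#$. ∎

The third construction stores a bit permanently. A *latch of length $k\ge0$* is an automaton over $z_1,\dots,z_k,w_0,w_1$ whose components are singletons. It has a start state $s$ such that the two states $p_d=s\cdot z_1\cdots z_kw_d$ are distinct and both are fixed by $w_0$.

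**Lemma 10.** *If the settling times of **V**-automata have no finite bound, then for every $k$ a **V**-automaton that is a latch of length $k$ can be computed in space $O(\log k)$.*

*Proof.* Suppose first that some **V**-automaton has a cyclic component $C$ that is not closed. Take $s\in C$ and nonempty $x,y$ with $s\cdot x=s$ and $s\cdot y\notin C$. Let $w_1$ act as $y$ and all other events as $x$. The states reachable from $s$, other than $s$, now lie outside $C$. Merging them gives a two-state latch.

Otherwise all settling times are finite. As in the derivation of (3), for every $j\ge0$ some **V**-automaton has a state $s$ and events $a_1,\dots,a_j$ with the following property. Two cyclic components are reachable from $s\cdot a_1\cdots a_j$, but only one is reachable from $s\cdot u$ whenever $|u|>j$. Choose strings $e,e'$, at least as long as the number of states, that lead $s\cdot a_1\cdots a_j$ into different closed components.

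Let $\Gamma=\{z_1,\dots,z_{k+1},\#\}$. For $1\le i\le k+1$, take $j=i-1$ and run two copies in parallel, interpreted as follows.

- The events $z_1,\dots,z_j$ act as $a_1,\dots,a_j$ in both copies.
- The event $z_i$ acts as $e$ in the first copy and as $e'$ in the second.
- All other events act as $e$ in both copies.

Start in $(s,s)$, and let $L_i$ be the set of strings after which the coordinates lie in different components. The first event outside $\{z_1,\dots,z_j\}$ moves both coordinates into closed components. These can differ only if that event is $z_i$ and at most $j$ events precede it. Thus every string in $L_i$ has $z_i$ among its first $i$ events. Moreover, $z_1\cdots z_i\Gamma^*\subseteq L_i$. By induction,
$$L_1\cap\dots\cap L_{k+1}=z_1\cdots z_{k+1}\Gamma^* .$$
The minimal automaton of this language is a chain with two sinks, and it is a **V**-automaton. Let $w_1$ act as $z_{k+1}$, and let $w_0$ act as $\#$. ∎

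### 4.3 The Lower Bounds

Both reductions have the same form. We choose a graph $H$. The DES $G$ is the disjoint union of a controller for $H$ and several further **V**-automata over the edges of $H$, with one initial state in each. All events are observable. Thus $G$ is plain and total, and $S(G)\in\mathbf V$.

Some nodes $u$ receive a *test* $p(u)$, which is a state of one of the further automata. We put
$$T_{spec}=\{(\kappa,p(u))\mid u \text{ has a test and } \kappa \text{ is labeled by } u\}.$$
An estimate is ambiguous exactly if the controller state is labeled by a node whose test *succeeds*, that is, belongs to the estimate. Every violation therefore eventually follows a path of $H$ on which all nodes have successful tests.

**Proposition 11.** *If **V** satisfies neither (E1) nor (E2), and the settling times of **V**-automata have no finite bound, then $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is coNP-hard.*

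*Proof.* Let $\varphi$ be a CNF formula with variables $y_1,\dots,y_\ell$ and $m\ge2$ nonempty clauses. The graph $H$ has nodes $o_0,\dots,o_\ell$, and a node $(j,\lambda)$ for each literal $\lambda$ of the $j$th clause. It has the following edges:

- two edges $b_{i,0}$ and $b_{i,1}$ from $o_{i-1}$ to $o_i$;
- an edge from $o_\ell$ to each node of the first clause;
- an edge from each node of a clause to each node of the cyclically next clause.

The controller starts in a state labeled by $o_0$. For each variable $y_i$, take a latch of length $i-1$ in its start state. On this latch, $b_{h,d}$ acts as $z_h$ if $h<i$ and as $w_d$ if $h=i$. All other edges act as $w_0$. If $\lambda$ is made true by $y_i=d$, then the test of $(j,\lambda)$ is the state $p_d$ of the $i$th latch.

Suppose that $(d_1,\dots,d_\ell)$ satisfies $\varphi$. Read $b_{1,d_1}\cdots b_{\ell,d_\ell}$, and then cycle through one true literal of each clause. The $i$th latch stays in $p_{d_i}$, so this is a violation.

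Conversely, along a violation every latch is eventually constant, because its components are singletons. Set $y_i=d$ if the $i$th latch ends in $p_d$, and choose $y_i$ arbitrarily otherwise. Every clause is visited infinitely often with a successful test, so this assignment satisfies $\varphi$.

Hence $G$ is strongly periodically D-detectable if and only if $\varphi$ is unsatisfiable. ∎

**Proposition 12.** *If **V** satisfies none of (E1), (E2) and $(\mathrm E4_k)$, $k\ge1$, then $\mathrm{SPD}_{\rm pl}(\mathbf V)$ is PSPACE-hard.*

*Proof.* Let $M$ be a deterministic polynomial-space machine with a read-only input $x$ and a binary work tape of $s$ cells, initially zero. Enlarging $s$, we may assume that an accepting computation has fewer than $2^s$ steps.

The beginning of a violation is unconstrained, so the simulation has to be sound from every configuration. To achieve this, we use a program $\Pi$ that sweeps cyclically over $m=2s$ bits. The first $s$ bits hold the work tape and the last $s$ hold a counter. In each step $\Pi$ reads the current bit. It then either blocks, or overwrites the bit, changes its control state, and moves on.

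The control state includes the position in the sweep. At the start of a sweep, it otherwise consists of the state and the two head positions of $M$. There are two kinds of sweeps.

- If the state of $M$ is accepting, the sweep is a *restart*. It sets all bits to zero and restores the initial control state $c_0$.
- Otherwise the sweep performs one step of $M$ and increments the counter. It blocks if $M$ has no legal step or if the counter overflows.

Polynomially many control states suffice, and the table of $\Pi$ is computable in logarithmic space. If $M$ accepts $x$, the run of $\Pi$ from $c_0$ with all bits zero is infinite. Conversely, an infinite run from *any* configuration contains two restarts, because all other complete sweeps increase the counter. Between two consecutive restarts lies an accepting computation of $M$ on $x$.

The nodes of $H$ are the pairs $(c,d)$ of a control state and a claimed value of the current bit. If $\Pi$, reading $d$ in $c$, writes $e$ and moves to $c'$, then $H$ has edges from $(c,d)$ to $(c',0)$ and to $(c',1)$. The position changes in every step, so $H$ has no self-loops.

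Take $m$ registers of length $m-1$. Let $c$ have position $h$. An edge leaving $(c,d)$ acts on register $h$ as $w_{de}$, and on each register $j\ne h$ as $z_{(h-j)\bmod m}$. The test of $(c,d)$ is the state $p_d$ of register $h$. By (2), every path of $H$ has the following property.

> (∗) If the test succeeds at a node with position $j$, and $\Pi$ writes $e$ there, then register $j$ is in $p_e$ at the next visit to position $j$.

The controller starts in a state labeled by $(c_0,0)$. Register $j$ starts in $p_0\cdot w_{00}z_1\cdots z_{m-j}$, so it is in $p_0$ when a path from $(c_0,0)$ first reaches position $j$.

If $M$ accepts $x$, follow the infinite run of $\Pi$ and always claim the true bit. By (∗) all tests succeed, so this is a violation.

Conversely, a violation eventually follows a path of $H$ on which all tests succeed. By (∗) and $p_0\ne p_1$, every bit claimed after the first $m$ steps of this path is the bit last written at that position. The path is thus an infinite run of $\Pi$, started with the bits claimed in its first $m$ steps. Hence $M$ accepts $x$. Since PSPACE is closed under complement, the claim follows. ∎

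*Proof of Theorem 4.* Part (i) is Proposition 5. In case (ii), the forgetting times of **V**-automata are bounded. Since no $(\mathrm E3_k)$ holds, Lemma 3(c) shows that their settling times are not. Propositions 6 and 11 now apply. Part (iii) follows from Proposition 12 and the general PSPACE upper bound [2]. ∎

## 5 Special Cases

For monoids, the middle case disappears and the classification is exact for all DESs.

**Corollary 13.** *Let **V** be generated by monoids. Then $\mathrm{SPD}(\mathbf V)$ is NL-complete if **V** satisfies (E1) or (E2), and it is PSPACE-complete otherwise.*

*Proof.* By Lemma 3, $(\mathrm E3_k)$ implies $(\mathrm E4_k)$. In a monoid, setting $v=1$ in $(\mathrm E4_k)$ gives $(xy)^\omega x=(xy)^\omega$, which implies (E1). ∎

**Example 14.** We verify Table 1.

- The $\mathcal R$-trivial semigroups satisfy $(xy)^\omega x=(xy)^\omega$, and hence both (E1) and (E2). They cover the rpoDESs, whose subset automata have no cycles other than self-loops [2].
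- Idempotent semigroups satisfy (E2), and groups of exponent two satisfy (E1). The $k$-definite semigroups, defined by $xv_1\cdots v_k=v_1\cdots v_k$, satisfy $(\mathrm E3_k)$.
- Let $B_2$ act on $\{0,1,\text{sink}\}$. The forgetting time is 1 and the settling time is infinite. The map $0\mapsto1$ violates both conditions of Lemma 3(a).
- A nontrivial group satisfies neither (E2) nor any $(\mathrm E4_k)$. Moreover, (E1) fails in $\mathbb Z_3$ and in the two-element right-zero semigroup.
- The definite semigroups, defined by $xy^\omega=y^\omega$, include those of shift registers. A $k$-bit shift register has forgetting time $k$, and for $k\ge2$ it violates (E1) and (E2). ⋄

**Corollary 15.** *Given finitely many automata, one can decide in polynomial time which case of Theorem 4 applies to the pseudovariety generated by their transition semigroups.*

*Proof.* It suffices to test the conditions of Lemma 3 in each given automaton $A$. Identity (E1) fails exactly if there are $p,q$ in one component and $r\ne p$ such that a nonempty string leads from $(p,q)$ to $(q,r)$ in $A\times A$. For (E2), replace $r\ne p$ by $r\ne q$. The forgetting time is finite exactly if no cycle of $A\times A$ contains a pair of distinct states from one component. The settling time is finite exactly if all cyclic components are closed. ∎

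The border of case (iii) also governs how long one may have to wait for an unambiguous estimate. This statement needs no complexity assumption.

**Corollary 16.** *Consider the strongly periodically D-detectable plain DESs with $S(G)\in\mathbf V$, and let $\sigma=|Q|+|\Sigma|$. In cases (i) and (ii), the number of consecutive ambiguous estimates is bounded by a polynomial in $\sigma$. In case (iii), it can be $2^{\sigma^{\Omega(1)}}$.*

*Proof.* A sequence of consecutive ambiguous estimates cannot repeat a tuple from the proof of Proposition 6. Under $(\mathrm E4_k)$, and hence under $(\mathrm E3_k)$, the bound (1) applies.

Under (E1) or (E2), every step of the sequence moves some coordinate to another component. Otherwise, by Lemma 3(a), repeating the event of that step would give a violation. So there are at most $n^2$ steps.

In case (iii), apply the construction of Proposition 12 to a machine that loops without accepting. There is no violation, but all tests succeed for $2^s-1$ sweeps. ∎

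The definition of rpoDESs forbids any state to have both a self-loop and a leaving transition under the same event. One exception already destroys tractability.

**Corollary 17.** *Strong periodic D-detectability is PSPACE-complete for DESs without unobservable events in which all cycles are self-loops and only one state violates this condition.*

*Proof.* Apply Proposition 12 to the definite semigroups. Let the resulting DES have $n$ states, and put $k=n^2$. Then $i\cdot xv=i\cdot v$ for all $i\in I$, all $x$, and all $v$ of length $k$. Otherwise a pair of distinct states reachable from $i$ would repeat along $v$. Some nonempty $y$ would fix both, although $y^\omega$ maps both to $i\cdot y^\omega$.

Build a new DES with an initial state $\ast$, the states $Q\times\{1,\dots,k\}$, and a sink. An event $a$ leads from $\ast$ to $\ast$ and to every $(i\cdot a,1)$ with $i\in I$. It leads from $(q,j)$ to $(q\cdot a,j+1)$ if $j<k$, and from $(q,k)$ and the sink to the sink. After any $w$ with $|w|\ge k$, the last layer of the estimate is $(I\cdot w)\times\{k\}$. Copying the specification to this layer preserves the violations. ∎

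Finally, the upper bound in Theorem 4(ii) does not extend to nondeterministic systems unless coNP = PSPACE.

**Proposition 18.** *The pseudovariety **V** defined by $(\mathrm E4_1)$ falls under case (ii), and $\mathrm{SPD}(\mathbf V)$ is PSPACE-complete.*

*Proof.* The first claim holds because $B_2\in\mathbf V$. For the second, we reduce from intersection nonemptiness for total DFAs $A_1,\dots,A_r$ over an alphabet $\Delta$ [8]. Let $m$ be their total number of states. A nonempty intersection contains a string shorter than $2^m$.

Let $\Gamma=(\Delta\times\{1,\dots,m\})\cup\{\#\}$, and call the second coordinate of an event its *level*. An *$i$-repeat* is a factor consisting of two events of level $i$ with only smaller levels between them. By induction on $m$, a string without $\#$ and without repeats has length at most $2^m-1$. The ruler sequence of levels $1,2,1,3,1,2,1,\dots$ attains this length.

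Let $D_i$ be the two-state partial DFA, with both states accepting, that blocks exactly when an $i$-repeat is completed. Let $\mathcal B$ consist of all $D_i$ and all $A_j$, where the $A_j$ ignore levels. For $B\in\mathcal B$, define an NFA $N_B$ with the states $\top$, $\bot$ and $(q,h)$, where $q$ is a state of $B$ and $0\le h\le m$. It starts in the initial state of $B$ with $h=0$, and has the following transitions.

- Let $b$ have level $i$, and let $q'=q\cdot b$ be defined. Then $b$ leads from $(q,h)$ to $(q',0)$ and $(q',i)$. It also leads to $(q',h)$ if $h>i$, and to $\top$ if $h=i$.
- The event $\#$ leads from $(q,h)$ to $\top$ if $q$ is accepting.
- Every event leads from every state to $\bot$, and from $\top$ to every state.

Any $2^m$ consecutive events contain $\#$ or a repeat. By then, from any state, either $\top$ has been reached or only $\bot$ is left. So every longer string maps each nonempty set to $\{\bot\}$ or to the full state set, and all events fix these two sets. The subset automaton of $N_B$ therefore has only singleton components, and it satisfies $(\mathrm E4_1)$.

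Some string makes all $N_B$ reach $\top$ if and only if the intersection is nonempty. Indeed, given a short string in the intersection, attach the ruler sequence and append $\#$. Conversely, consider the first event that is $\#$ or completes a repeat. No $N_B$ reaches $\top$ earlier. If this event completes an $i$-repeat, then $N_{D_i}$ is left with $\{\bot\}$. If it is $\#$, then $N_{A_j}$ is left with $\{\bot\}$ unless $A_j$ accepts the preceding string.

Let $H$ be a directed cycle with the node set $\mathcal B$. Its controller from Case 2 of Lemma 8 has forgetting time 1; start it at any node. Let $G$ be the disjoint union of this controller and all $N_B$. An event of $G$ is a pair of an edge of $H$, read by the controller, and an event of $\Gamma$, read by the $N_B$. Then $S(G)\in\mathbf V$. Let the test of the node $B$ be the state $\top$ of $N_B$. Once reached, $\top$ stays in the estimate. Hence a violation exists exactly if the intersection is nonempty. ∎

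## 6 Conclusions

For every pseudovariety of finite semigroups, strong periodic D-detectability is either NL-complete or coNP-hard. Unless P = NP, the identities (E1), (E2) and $(\mathrm E3_k)$ therefore describe all tractable classes of this kind. For plain systems, the hard classes split into coNP-complete and PSPACE-complete ones according to whether the forgetting time is bounded.

Two questions remain open. The first is the exact complexity for nondeterministic systems in case (ii), where Proposition 18 shows that it can reach PSPACE. The second is a classification for a fixed observable alphabet. That classification must look different, because for a pseudovariety generated by one finite semigroup the observer then has bounded size.
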